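\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bern}{\mathrm{Bern}}

\title{Latent Preference Matrix Estimation with Graph Side Information:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social graph reduces the number of ratings needed to learn what users like. Jo and Lee stated a sharp threshold for this number when the users form two equal clusters and their preferences take finitely many levels. We give a short, self-contained proof of the threshold, after one necessary correction. Their achievability claim follows in full. Their impossibility claim is false as stated: it holds for a given set of levels if and only if some pair of levels at minimum Hellinger distance sums to one. We prove it in that case, without their sparsity assumption on the graph. For all other levels the same proof gives the true threshold, in which one Hellinger constant becomes a Chernoff constant.
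\end{abstract}

\section{Introduction}

A recommender system sees only a small fraction of the possible ratings. A social graph can make up for some of the missing ones, because friends tend to have similar tastes. Ahn, Lee, Cha and Suh~\cite{ALCS} measured this gain when each user likes each item with probability $\theta$ or $1-\theta$. Jo and Lee~\cite{JL} allowed any finite set of such probabilities, called levels. For $n$ users in two equal clusters and $m$ items, their main theorem \cite[Thm.~1]{JL} places the threshold for exact recovery at the observation rate
\begin{equation}\label{eq:JL}
\max\left\{\frac{\log n-\frac n2 I_s}{h\gamma m},\ \frac{2\log m}{hn}\right\}.
\end{equation}
Here $I_s$ is the quality of the graph, $\gamma$ is the fraction of items on which the clusters differ, and $h$ is the least squared Hellinger distance between two levels.

The achievability proof in \cite{JL} classifies candidate matrices by five integer parameters and splits the resulting sum into four regions. The converse takes three lemmas from \cite{ALCS}: a large deviation lower bound, the existence of a large set of users spanning no edge, and a rule for combining two label changes. Our aim is a simpler proof that imports nothing.

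The statement has to be repaired first. \emph{The impossibility half of \cite[Thm.~1]{JL} is false for most sets of levels, so it cannot be proved as printed.} In the second term of \eqref{eq:JL}, $h$ must be replaced by a Chernoff constant $c\ge h$. We prove the corrected theorem. It contains the original achievability claim, and it contains the original converse for every set of levels for which that converse is true. Three steps make the proof short.
\begin{enumerate}
\item We maximize over the preference vectors \emph{before} taking a union bound. Moving a few users does not affect an item that none of them rated. This gives a one-item estimate, after which only a geometric series remains.
\item One change of measure, cut at a median, supplies the probability lower bounds for both terms of the converse.
\item An edge has only two endpoints, so Cauchy--Schwarz controls the dependence between users. No edge-free set is needed, and the assumption $\alpha=O(\frac{\log n}{n})$ on the edge probability disappears.
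\end{enumerate}

Sec.~\ref{sec:related} reviews earlier work and credits the tools we use. Sec.~\ref{sec:model} recalls the model, Sec.~\ref{sec:limit} states the theorem and compares it with the original, and Sec.~\ref{sec:conc} concludes. The appendix contains the complete proofs.

\subsection{Notation}
We write $[n]$ for $\{1,\dots,n\}$, $\one(\cdot)$ for an indicator, and $\|u-v\|_0$ for Hamming distance. Logarithms are natural. A distribution on a finite set is identified with its mass function. All limits are taken as $n\to\infty$.

\section{Related Work}\label{sec:related}

The model of \cite{ALCS} has been extended to several clusters~\cite{YLS}, hierarchical graphs~\cite{EASM,AEMS}, item graphs~\cite{ZTS} and hypergraphs~\cite{MZW}. These works use symmetric rating noise, for which the Hellinger and Chernoff constants agree. Zhang, Suh, Suh and Tan~\cite{ZSST} allow general rating distributions and obtain Hellinger bounds that match up to a constant factor. The proofs closest to ours are those of \cite{ALCS,JL}, and we keep their outline: analyze maximum likelihood, and for the converse exchange two items or two users. The exchange of users, with dependence handled by passing to a small set of vertices, goes back to Abbe, Bandeira and Hall~\cite{ABH}. For the graph alone, general edge densities were treated by Mossel, Neeman and Sly~\cite{MNS}.

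It is well known that asymmetric testing problems are governed by Chernoff's exponent~\cite{Chernoff}. Our $c$ is an instance of the Chernoff--Hellinger divergence of Abbe and Sandon~\cite{AS}. Such exponents also give the thresholds for a hidden community~\cite{HWX} and for block models with node attributes~\cite{DFF,ADJP}. We know of no earlier notice that one is needed in \cite{JL}.

The tools in our converse are also known, although we prove them. Lemma~\ref{lem:rival} is a form of the optimality of maximum likelihood. Lemma~\ref{lem:tilt} is a variant of the tilting argument of Shannon, Gallager and Berlekamp~\cite{SGB}, and exchanging two indices across a common likelihood threshold is an idea used by Hajek, Wu and Xu~\cite{HWX}. Lemma~\ref{lem:finner} is a case of Finner's inequality~\cite{Finner}; see also~\cite{GLSS}. Our contribution is the one-item estimate (Lemma~\ref{lem:item}), the use of these tools to shorten the converse, and the correction.

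\section{Problem Formulation}\label{sec:model}

Fix $\gamma\in(0,1)$ and a set $\mathcal L=\{p_1,\dots,p_d\}\subset(0,1)$ of $d\ge2$ levels. There are $n=2N$ users and $m$ items, and we put $g=\lceil\gamma m\rceil$. For $A\subset[n]$ and $u,v\in\mathcal L^m$, let $[A,u,v]$ be the $n\times m$ matrix whose rows equal $u$ on $A$ and $v$ on $A^c$. The unknown \emph{latent preference matrix} $R$ belongs to
\[
\mathcal R=\big\{[A,u,v]:\ |A|=N,\ \|u-v\|_0=g\big\}.
\]
The sets $A$ and $A^c$ are its \emph{clusters}.

\paragraph{Observed rating matrix $Y$.} The entry $Y_{ij}$ has law $\mu_{R_{ij}}$, where
\[
\mu_a(1)=pa,\qquad \mu_a(-1)=p(1-a),\qquad \mu_a(0)=1-p .
\]
Thus $p$ is the observation rate. We say that $i$ \emph{rated} $j$ if $Y_{ij}\ne0$.

\paragraph{Observed social graph $G$.} A pair of users is an edge with probability $\alpha$ inside a cluster and $\beta$ across the clusters.

\medskip
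All ratings and edge indicators are independent, and $P_R$ denotes the law of $(Y,G)$. The parameters $m,p,\alpha,\beta$ may depend on $n$. As in \cite[Thm.~1]{JL}, an estimator $\psi(Y,G)\in\mathcal L^{n\times m}$ may use these parameters and the levels.

\section{Fundamental Limit on Sample Complexity}\label{sec:limit}

\begin{definition}
The worst-case error of $\psi$ is $P_e^\gamma(\psi)=\max_{R\in\mathcal R}P_R(\psi\ne R)$.
\end{definition}

\begin{definition}
Let $D_t(a,b)=1-a^{1-t}b^t-(1-a)^{1-t}(1-b)^t$, and set
\[
h=\min_{a\ne b\in\mathcal L}D_{1/2}(a,b),\qquad
c=\min_{a\ne b\in\mathcal L}\ \max_{0\le t\le1}D_t(a,b),\qquad
I_s=-2\log\big(1-D_{1/2}(\alpha,\beta)\big).
\]
\end{definition}

Since $D_{1/2}$ is the squared Hellinger distance, $h$ is the quantity $(d_H^{\min})^2$ of \cite{JL}, and $I_s$ is the same as there. Clearly $c\ge h>0$.

\begin{theorem}\label{thm:main}
Suppose $m=\omega(\log n)$ and $\log m=o(n)$, and fix $\epsilon>0$. The edge probabilities $\alpha,\beta$ are arbitrary.

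\noindent\textup{(I)} If
\[
p\ge\max\left\{\frac{(1+\epsilon)\log n-\frac n2I_s}{h\gamma m},\ \frac{(1+\epsilon)2\log m}{cn}\right\},
\]
then the maximum likelihood estimator satisfies $P_e^\gamma(\psi_{ML})\to0$.

\noindent\textup{(II)} If
\[
p\le\max\left\{\frac{(1-\epsilon)\log n-\frac n2I_s}{h\gamma m},\ \frac{(1-\epsilon)2\log m}{cn}\right\},
\]
then $\liminf P_e^\gamma(\psi)\ge\frac12$ for every estimator $\psi$.
\end{theorem}

The statement in \cite{JL} has $h$ in place of $c$ in both parts. Its second part also assumes $\alpha=O(\frac{\log n}{n})$ and concludes only that $P_e^\gamma(\psi)\not\to0$. Call its two parts (JL-I) and (JL-II).

\begin{corollary}\label{cor:JL}
For every set of levels, \textup{(JL-I)} holds, and \textup{(JL-II)} holds whenever $p$ is at most the first term of its maximum. Moreover, the following are equivalent for a given set of levels:
\begin{enumerate}
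\item[\textup{(a)}] \textup{(JL-II)} holds for all choices of the other parameters;
\item[\textup{(b)}] $c=h$;
\item[\textup{(c)}] some levels $a,b$ with $D_{1/2}(a,b)=h$ satisfy $a+b=1$.
\end{enumerate}
\end{corollary}

\begin{remark}[A counterexample that does not rely on our proof]
Take $\mathcal L=\{0.01,0.5\}$, $m=n$, $\alpha=9\frac{\log n}n$, $\beta=\frac{\log n}n$ and $p=8.6\frac{\log n}n$. Then $h=0.2257\ldots$ and $2/h>8.85$, so (JL-II) with $\epsilon=0.02$ says that recovery is impossible. However, a graph with edge probabilities $x\frac{\log n}n$ and $y\frac{\log n}n$ determines the clusters with high probability once $(\sqrt x-\sqrt y)^2>2$ \cite{ABH}, as is the case here. Given the clusters, estimate each of the $2n$ unknown levels by maximum likelihood. Since $D_{0.6}(0.01,0.5)>0.238$, Chernoff's bound shows that each estimate is wrong with probability at most $e^{-0.238Np}\le n^{-1.02}$. So $R$ is recovered with probability tending to one.
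\end{remark}

\begin{remark}[Where the error enters]
Lemma~5 of \cite{JL} is used there to bound the error of a test between the two closest levels $a,b$ from below by $\frac14e^{-(1+o(1))Nph}$. Chernoff's upper bound for the same error is $e^{-Np\max_tD_t(a,b)}$, which has a strictly larger exponent unless $a+b=1$. The effect can be tiny. For the levels $0.2,0.5,0.7$ in the phase transition experiment of \cite{JL}, we have $c/h\approx1.0002$.
\end{remark}

\begin{remark}
The levels $\{\theta,1-\theta\}$ satisfy (c). So Theorem~\ref{thm:main} also gives the threshold for the model of \cite{ALCS} with $0<\theta<\frac12$, where $c=h=(\sqrt{1-\theta}-\sqrt\theta)^2$.
\end{remark}

\section{Conclusion}\label{sec:conc}

The two terms of the threshold carry different constants for a simple reason. In the worst case the two clusters disagree equally often in each direction, so deciding a user's cluster is a symmetric test and has the Hellinger exponent. Deciding an item's level has no such symmetry and has the Chernoff exponent. We have treated the main, two-cluster theorem of \cite{JL}, and not its multi-cluster extension or the efficient algorithm.

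\begin{thebibliography}{99}\small
\bibitem{ABH} E.~Abbe, A.~S. Bandeira and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory}, 62:471--487, 2016.
\bibitem{AS} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.
\bibitem{AEMS} J.~Ahn, A.~Elmahdy, S.~Mohajer and C.~Suh. On the fundamental limits of matrix completion: Leveraging hierarchical similarity graphs. arXiv:2109.05408.
\bibitem{ALCS} K.~Ahn, K.~Lee, H.~Cha and C.~Suh. Binary rating estimation with graph side information. In \emph{NeurIPS}, 2018.
\bibitem{ADJP} A.~R. Asadi, A.~Davoodi, R.~Javadi and F.~Parvaresh. Exact recovery in the data block model. arXiv:2602.05852.
\bibitem{Chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.}, 23:493--507, 1952.
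\bibitem{DFF} M.~Dreveton, F.~S. Fernandes and D.~R. Figueiredo. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. arXiv:2310.19854.
\bibitem{EASM} A.~Elmahdy, J.~Ahn, C.~Suh and S.~Mohajer. Matrix completion with hierarchical graph side information. In \emph{NeurIPS}, 2020.
\bibitem{Finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20:1893--1901, 1992.
\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms}, 47:99--108, 2015.
\bibitem{HWX} B.~Hajek, Y.~Wu and J.~Xu. Information limits for recovering a hidden community. arXiv:1509.07859.
\bibitem{JL} C.~Jo and K.~Lee. Discrete-valued latent preference matrix estimation with graph side information. In \emph{ICML}, 2021. arXiv:2003.07040.
\bibitem{MZW} Z.~Ma, Q.~Zhang and Z.~Wang. Matrix completion with hypergraphs: Sharp thresholds and efficient algorithms. arXiv:2401.08197.
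\bibitem{MNS} E.~Mossel, J.~Neeman and A.~Sly. Consistency thresholds for the planted bisection model. In \emph{STOC}, 2015.
\bibitem{SGB} C.~E. Shannon, R.~G. Gallager and E.~R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels.~I. \emph{Information and Control}, 10:65--103, 1967.
\bibitem{YLS} J.~Yoon, K.~Lee and C.~Suh. On the joint recovery of community structure and community features. In \emph{Allerton}, 2018.
\bibitem{ZSST} Q.~Zhang, G.~Suh, C.~Suh and V.~Y.~F. Tan. MC2G: An efficient algorithm for matrix completion with social and item similarity graphs. arXiv:2006.04373.
\bibitem{ZTS} Q.~Zhang, V.~Y.~F. Tan and C.~Suh. Community detection and matrix completion with social and item similarity graphs. arXiv:1912.04099.
\end{thebibliography}

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:main}}

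Both parts use the identity
\begin{equation}\label{eq:aff}
\sum_z\mu_a(z)^{1-t}\mu_b(z)^t=1-pD_t(a,b)\qquad(0<t<1).
\end{equation}
For distinct levels $a,b$ the maximum of $D_t(a,b)$ is attained inside $(0,1)$, since $D_0=D_1=0<D_{1/2}$.

\subsection*{(I) MLE Achievability}

\noindent\textbf{Overview of the proof.} We show separately that the true levels are the best ones for the true clusters, and that the true clusters beat all others even when each partition is given its best levels. The first is Chernoff's bound. The second factors over the items, and Lemma~\ref{lem:item} bounds each factor.

\medskip
The hypothesis says that
\begin{equation}\label{eq:above}
NI_s+\gamma mph\ge(1+\epsilon)\log n\qquad\text{and}\qquad Npc\ge(1+\epsilon)\log m .
\end{equation}
Let $R=[A_0,u,v]\in\mathcal R$ be the truth. None of the bounds below depends on this choice. For $|A|=N$, let $f_0(A)$ be the likelihood of $G$ under the clusters $A,A^c$. For $j\in[m]$ put
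\[
f_j(A,a,b)=\prod_{i\in A}\mu_a(Y_{ij})\prod_{i\notin A}\mu_b(Y_{ij}),\qquad
f_j(A)=\max_{a,b\in\mathcal L}f_j(A,a,b).
\]
The estimator $\psi_{ML}$ picks a set $A$ maximizing $\Lambda(A)=\prod_{j=0}^mf_j(A)$, together with maximizing levels for each item. Note that $\Lambda(A)=\Lambda(A^c)$. It returns $R$ unless one of two events occurs:
\begin{itemize}
\item[$\mathcal E_1$:] for some $j$, the pair $(u_j,v_j)$ is not the unique maximizer of $f_j(A_0,\cdot,\cdot)$;
\item[$\mathcal E_2$:] $\Lambda(A)\ge\Lambda(A_0)$ for some $A$ with $1\le|A\setminus A_0|\le N/2$.
\end{itemize}

Consider one item and one true cluster, with true level $a$. Apply Markov's inequality to the $t$-th power of the likelihood ratio. By \eqref{eq:aff}, a given $b\ne a$ is at least as likely as $a$ with probability at most $(1-pD_t(a,b))^N$. For the best $t$ this is at most $e^{-Npc}\le m^{-1-\epsilon}$. Hence $\Pr(\mathcal E_1)\le2dm^{-\epsilon}\to0$.

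\begin{lemma}\label{lem:item}
Let $|A|=N$, $k=|A\setminus A_0|\le N/2$ and $\delta_j=\one(u_j\ne v_j)$. For every item $j$,
\[
\E\sqrt{f_j(A)/f_j(A_0)}\ \le\ e^{-2kph\delta_j}+2kp\,d^2e^{-(N-1)ph}.
\]
\end{lemma}

\begin{proof}
Let $M=A\triangle A_0$ be the set of $2k$ moved users, and let $r_{ab}=\sqrt{f_j(A,a,b)/f_j(A_0,u_j,v_j)}$. Then
\begin{equation}\label{eq:point}
\sqrt{f_j(A)/f_j(A_0)}\ \le\ r_{u_jv_j}+\sum_{i\in M}\ \sum_{(a,b)\ne(u_j,v_j)}\one(Y_{ij}\ne0)\,r_{ab}.
\end{equation}
Indeed, if nobody in $M$ rated $j$, then $f_j(A,\cdot,\cdot)=f_j(A_0,\cdot,\cdot)$ and both sides equal $1$. Otherwise every $r_{ab}$ appears on the right, while the left side is at most $\max_{a,b}r_{ab}$.

The expectation of $r_{ab}$ is a product over users. By \eqref{eq:aff}, a user contributes $1$ if $(A,a,b)$ assigns that user the true level, and at most $e^{-ph}$ otherwise. Thus $\E r_{u_jv_j}\le e^{-2kph\delta_j}$.

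Every other pair $(a,b)$ assigns a wrong level to at least $N$ users. By symmetry suppose $a\ne u_j$. If also $a\ne v_j$, then all of $A$ is wrong. If $a=v_j$, then the $N-k$ users in $A\cap A_0$ are wrong. So are at least $k$ users of $A^c$, which contains $k$ users of true level $u_j$ and $N-k\ge k$ of true level $v_j\ne u_j$.

Finally, the indicator $\one(Y_{ij}\ne0)$ reduces the factor of user $i$ to at most $p$. So each term of the double sum in \eqref{eq:point} has expectation at most $pe^{-(N-1)ph}$.
\end{proof}

Put $\kappa=2k(1-k/N)$, so that $k\le\kappa\le\min\{2k,N/2\}$. Put $\eta=2d^2e^{-(N/2-1)ph}$, which tends to $0$ by \eqref{eq:above}. The bound in Lemma~\ref{lem:item} is at most
\[
e^{-\kappa ph\delta_j}(1+\kappa p\eta)\le e^{-\kappa p(h\delta_j-\eta)}.
\]
In the graph, only the $2k(n-2k)=2N\kappa$ pairs with exactly one moved endpoint change their law. Each contributes a factor $e^{-I_s/2}$ to $\E\sqrt{f_0(A)/f_0(A_0)}$. By Markov's inequality, independence and \eqref{eq:above}, for large $n$,
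\[
\Pr\big(\Lambda(A)\ge\Lambda(A_0)\big)\le\prod_{j=0}^m\E\sqrt{\frac{f_j(A)}{f_j(A_0)}}
\le e^{-\kappa\,(NI_s+mp(\gamma h-\eta))}\le n^{-(1+\epsilon/2)\kappa}.
\]
Since $N^{k/N}=k^{k/N}(N/k)^{k/N}\le ek$, the number of sets $A$ with a given $k\ge1$ is
\[
\binom Nk^2\le(eN/k)^{2k}\le\big(e^2N^{1-k/N}\big)^{2k}=e^{4k}N^\kappa .
\]
Therefore $\Pr(\mathcal E_2)\le\sum_{k\ge1}(e^4n^{-\epsilon/2})^k\to0$. This proves (I). \qed

\subsection*{(II) MLE Converse}

\noindent\textbf{Overview of the proof.} By Lemma~\ref{lem:rival} it is enough to find, with high probability, another matrix that is at least as likely as the truth. We obtain it by exchanging two items (Case~1) or two users (Case~2). Lemma~\ref{lem:tilt} bounds from below the chance that a given item or user is suitable. Items are independent, and Lemma~\ref{lem:finner} replaces independence for users.

\medskip
Given a nonempty family $\mathcal F\subset\mathcal R$, call $X\in\mathcal F\setminus\{R\}$ a \emph{rival} of $R$ at the observation $y$ if $P_X(y)\ge P_R(y)$.

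\begin{lemma}\label{lem:rival}
Every estimator satisfies $P_e^\gamma(\psi)\ge\frac12\min_{R\in\mathcal F}P_R(R\text{ has a rival})$.
\end{lemma}

\begin{proof}
For each observation $y$,
\[
\sum_{R\in\mathcal F}P_R(y)\,\one(R\text{ has a rival at }y)\le2\sum_{R\in\mathcal F}P_R(y)\,\one(\psi(y)\ne R).
\]
Indeed, the only term on the left that can be missing from the right-hand sum is that of $R=\psi(y)$, and it is at most the term of its rival. Sum over $y$ and divide by $|\mathcal F|$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $P,P'$ be distributions on a finite set, let $0<t<1$, and suppose $\rho=\sum_zP(z)^{1-t}P'(z)^t>0$. Let $Q=P^{1-t}(P')^t/\rho$, let $S=\log(P'/P)$ on the support of $Q$, and let $\sigma^2=\E_QS^2$. There is $\lambda>0$ such that the sets $F=\{P'\ge\lambda P\}$ and $F'=\{P'\le\lambda P\}$ satisfy
\[
\min\{P(F),\,P'(F')\}\ge\tfrac14\rho e^{-2\sigma}.
\]
\end{lemma}

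\begin{proof}
Let $\log\lambda$ be a median of $S$ under $Q$, so that $Q(F),Q(F')\ge\frac12$. By Markov's inequality, $T=\{|S|\le2\sigma\}$ has $Q(T)\ge\frac34$. Hence $Q(F\cap T),Q(F'\cap T)\ge\frac14$. On $T$, both $P=\rho e^{-tS}Q$ and $P'=\rho e^{(1-t)S}Q$ are at least $\rho e^{-2\sigma}Q$.
\end{proof}

The value of $\lambda$ will not matter, because it cancels in an exchange:
\begin{equation}\label{eq:swap}
P'(z)P(z')\ge\lambda P(z)P(z')\ge P(z)P'(z')\qquad(z\in F,\ z'\in F').
\end{equation}

\begin{lemma}\label{lem:finner}
Let $E_1,\dots,E_r$ be events determined by finitely many independent random variables, each of which is used by at most two of the events. Then $\Pr(\text{no $E_i$ occurs})\le\exp\big(-\frac12\sum_i\Pr(E_i)\big)$.
\end{lemma}

\begin{proof}
Let $\phi_i\ge0$ be functions such that each variable is an argument of at most two of them. Let $\E_1$ denote averaging over the first variable. Cauchy--Schwarz gives $\E_1\prod_i\phi_i\le\prod_i(\E_1\phi_i^2)^{1/2}$. The new factors satisfy the same hypothesis with one variable fewer, so by induction $\E\prod_i\phi_i\le\prod_i(\E\phi_i^2)^{1/2}$. Take $\phi_i=\one(E_i^c)$ and use $1-x\le e^{-x}$.
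\end{proof}

We may assume $\epsilon<1$. For each $n$ the hypothesis of (II) puts us in one of the two cases below. Splitting into two subsequences, we may assume that the case does not depend on $n$. In each case we give a family $\mathcal F$ in which every $R$ has a rival with $P_R$-probability $1-o(1)$, uniformly in $R$. Lemma~\ref{lem:rival} then proves (II).

\paragraph{Case 1. $Npc\le(1-\epsilon)\log m$.}
Here $p\to0$, since $\log m=o(n)$. Choose levels $a\ne b$ attaining the minimum in the definition of $c$, and let $t\in(0,1)$ maximize $D_t(a,b)$. Apply Lemma~\ref{lem:tilt} to $P=\mu_a^{\otimes N}$ and $P'=\mu_b^{\otimes N}$. Then
\[
\rho=(1-pc)^N\ge m^{-1+\epsilon-o(1)}.
\]
Under $Q$, the variable $S$ is a sum of $N$ independent terms. Each has mean $\frac{d}{dt}\log(1-pD_t(a,b))=0$. Each is bounded by a constant, and vanishes when the rating is $0$, which has $Q$-probability $\frac{1-p}{1-pc}\ge1-p$. Thus $\sigma^2=O(Np)=O(\log m)$, and $P(F),P'(F')\ge m^{-1+\epsilon-o(1)}$.

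Fix $A$ of size $N$ and $u=(a,\dots,a)$. Let $\mathcal F$ consist of the matrices $[A,u,v]$ in which $v\in\{a,b\}^m$ has exactly $g$ entries $b$. Under any of them, the vectors $Z_j=(Y_{ij})_{i\notin A}$ are independent. Of these, $m-g=\Theta(m)$ have law $P$ and $g=\Theta(m)$ have law $P'$. So with probability at least $1-2\exp(-m^{\epsilon-o(1)})$ there are items $j,j'$ with
\[
v_j=a,\quad Z_j\in F,\qquad v_{j'}=b,\quad Z_{j'}\in F'.
\]
By \eqref{eq:swap}, exchanging $v_j$ and $v_{j'}$ gives a rival.

\paragraph{Case 2. $NI_s+\gamma mph\le(1-\epsilon)\log n$.}
Here $I_s\to0$, and $p\to0$ since $m=\omega(\log n)$. Choose levels with $D_{1/2}(a,b)=h$. Let $(u_j,v_j)$ alternate between $(a,b)$ and $(b,a)$ for $j\le g$, and equal $(a,a)$ for $j>g$. Apply Lemma~\ref{lem:tilt} with $t=\frac12$ to
\begin{align*}
P&=\textstyle\big(\bigotimes_j\mu_{u_j}\big)\otimes\Bern(\alpha)^{\otimes(N-1)}\otimes\Bern(\beta)^{\otimes(N-1)},\\
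P'&=\textstyle\big(\bigotimes_j\mu_{v_j}\big)\otimes\Bern(\beta)^{\otimes(N-1)}\otimes\Bern(\alpha)^{\otimes(N-1)}.
\end{align*}
Then
\[
\rho=(1-ph)^ge^{-(N-1)I_s}\ge n^{-1+\epsilon-o(1)}.
\]
Under $Q$, the variable $S=\sum_\ell S_\ell$ is a sum of independent terms, one for each coordinate. Let coordinate $\ell$ have laws $\nu,\nu'$ under $P,P'$, and put $\rho_\ell=\sum\sqrt{\nu\nu'}$. Then $\rho_\ell\in\{1,\,1-ph,\,e^{-I_s/2}\}$, so $\rho_\ell\ge\frac12$ for large $n$. The inequality $|w|\le|\sinh w|$ at $w=\frac14\log(y/x)$ gives $\sqrt{xy}\,\log^2(y/x)\le4(\sqrt x-\sqrt y)^2$. Therefore
\[
\E_QS_\ell^2\le\frac4{\rho_\ell}\sum\big(\sqrt\nu-\sqrt{\nu'}\big)^2=\frac{8(1-\rho_\ell)}{\rho_\ell}\le16\log\frac1{\rho_\ell}.
\]
Interchanging $\nu$ and $\nu'$ reverses the sign of $\E_QS_\ell$. By our choice of $u,v$, the nonzero means therefore cancel in pairs, with at most one left over. It follows that $\sigma^2\le2\sum_\ell\E_QS_\ell^2\le32\log(1/\rho)=O(\log n)$, and $P(F),P'(F')\ge n^{-1+\epsilon-o(1)}$.

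Let $\mathcal F=\{[A,u,v]:|A|=N\}$. Fix $R=[A,u,v]\in\mathcal F$ and put $B=A^c$. For $i\in A$ and $i'\in B$, let $Z_{ii'}$ list the ratings of $i$, then its edge indicators to $A\setminus\{i\}$, then those to $B\setminus\{i'\}$. Let $Z'_{ii'}$ list the ratings of $i'$ and its edge indicators to the same two sets. These lists have laws $P$ and $P'$. Exchanging the clusters of $i$ and $i'$ interchanges the two laws and leaves the law of every other observation unchanged. By \eqref{eq:swap}, the exchange gives a rival if
\begin{equation}\label{eq:goal}
Z_{ii'}\in F\qquad\text{and}\qquad Z'_{ii'}\in F'.
\end{equation}

It remains to find such a pair. Let $e_0\in\{0,1\}$ be a most likely value of $\Bern(\beta)$, and write $G_{ii'}$ for the edge indicator of $\{i,i'\}$, which belongs to neither list. The events
\[
E_{ii'}=\{G_{ii'}=e_0,\ Z_{ii'}\in F\},\qquad E'_{ii'}=\{G_{ii'}=e_0,\ Z'_{ii'}\in F'\}
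\]
have probabilities at least $\frac12P(F)$ and $\frac12P'(F')$. The first uses only the ratings of $i$ and pairs containing $i$. The second uses only the ratings of $i'$ and pairs containing $i'$. So Lemma~\ref{lem:finner} applies to $(E_{ii'})_{i\in A}$ for each fixed $i'$, and to $(E'_{ii'})_{i'\in B}$ for each fixed $i$. With probability at least $1-n\exp(-n^{\epsilon-o(1)})$, each of these $n$ families contains an event that occurs.

In that case take any $i''\in B$, then $i$ such that $E_{ii''}$ occurs, and then $i'$ such that $E'_{ii'}$ occurs. Since $G_{ii'}=G_{ii''}=e_0$, the list $Z_{ii'}$ is obtained from $Z_{ii''}\in F$ by permuting its last block. This changes neither its $P$-mass nor its $P'$-mass, so $Z_{ii'}\in F$. Thus \eqref{eq:goal} holds, and (II) is proved. \qed

\section{Proof of Corollary~\ref{cor:JL}}

The first sentence of the corollary follows from Theorem~\ref{thm:main} and $c\ge h$. The theorem also gives (b)$\Rightarrow$(a).

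\paragraph{(a)$\Rightarrow$(b).} Suppose $c>h$, and take
\[
m=n,\qquad\alpha=\frac{9\log n}n,\qquad\beta=\frac{\log n}n,\qquad\epsilon=\frac{c-h}{c+h},\qquad p=\frac{4\log n}{(c+h)n}.
\]
We have $I_s\ge2D_{1/2}(\alpha,\beta)\ge(\sqrt\alpha-\sqrt\beta)^2$, so $NI_s\ge2\log n$ and the first term in Theorem~\ref{thm:main}(I) is negative. Also
\[
\frac{(1+\epsilon)2\log m}{cn}=p=\frac{(1-\epsilon)2\log m}{hn}.
\]
So the hypotheses of (JL-II) hold, and yet $P_e^\gamma(\psi_{ML})\to0$ by Theorem~\ref{thm:main}(I).

\paragraph{(b)$\Leftrightarrow$(c).} By definition, $c=h$ exactly when some pair $a<b$ with $D_{1/2}(a,b)=h$ has $D_t(a,b)$ maximal at $t=\frac12$. As $D_t$ is concave in $t$, this means that its derivative vanishes there. With $x=\frac12\log\frac ba>0$ and $y=\frac12\log\frac{1-a}{1-b}>0$,
\[
\frac{d}{dt}D_t(a,b)\Big|_{t=1/2}=2y\sqrt{(1-a)(1-b)}-2x\sqrt{ab}=(b-a)\Big(\frac y{\sinh y}-\frac x{\sinh x}\Big).
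\]
The function $x/\sinh x$ is strictly decreasing for $x>0$. So the derivative vanishes exactly when $x=y$, that is, when $a(1-a)=b(1-b)$. For $a\ne b$ this is the condition $a+b=1$. \qed

\end{document}
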